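# Generalization bounds for all quadratically stable LPV systems, with asymptotically optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probably Approximately Correct (PAC) bounds control the gap between the expected and the empirical prediction error of a learned model. For continuous-time linear parameter-varying (LPV) systems, Rácz et al. obtained a bound that depends on neither the time horizon nor the system order, under a condition much stronger than quadratic stability. We show that quadratic stability suffices. Let $d$ be the number of scheduling variables, and let $r$ be the decay rate divided by the gain of the scheduling-dependent dynamics. The gap on $N$ samples is $O(N^{-\beta})$ for every $\beta\le 1/2$ with $\beta<2\log(1+r)/\log(25d)$. This exponent is optimal up to an absolute factor, and up to a factor $1+o(1)$ as $d\to\infty$. The rate $N^{-1/2}$ holds when $r>d^{1/4}$, and this threshold has the optimal order.

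## I. Introduction

An LPV system is a linear state-space model whose matrices depend on a measured scheduling signal. Bilinear and switched linear systems are special cases. We study how well continuous-time LPV models generalize from finitely many trajectories.

**Contribution.** Rácz, Gonzalez, Petreczky, Benczúr and Daróczy [1, Theorem V.1] proved a PAC bound of order $N^{-1/2}$ that is independent of the horizon. Their hypothesis forces the nominal dynamics to decay at a rate above $d/2$, so it excludes many quadratically stable systems. We extend their theorem in three ways.

1. We prove a bound independent of horizon and order for every positive decay rate.
2. We obtain the rate $N^{-1/2}$ when $r>d^{1/4}$. On the same classes, the hypothesis of [1] requires $r>d^{1/2}$.
3. We prove lower bounds for all learning algorithms. They show that, as $d\to\infty$ and uniformly in $r$, the optimal exponent is
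$$(1+o(1))\min\Big\{\frac12,\ \frac{2\log(1+r)}{\log d}\Big\}.$$

**Motivation.** Quadratic stability is the usual stability certificate for LPV models. Independence of the order matters when the order is unknown or the model is overparametrized.

**Related work.** The closest result is [1]. Bounds based on Chen–Fliess series [2] grow with the horizon. Covering-number bounds for a selective state-space architecture appear in [3]. The bounds of [4] allow a single trajectory, but concern finite-dimensional parameter sets. The minimax rates of [5] are for fractional Brownian inputs on a fixed interval. For discrete-time switched systems of unknown order, [6] estimates the Hankel matrix at a rate whose exponent is also a ratio of logarithms, assuming i.i.d. switching and Gaussian inputs.

**Significance and novelty.** The proof in [1] embeds all models in one ball of a Hilbert space. No such embedding reaches the threshold $d^{1/4}$ (Remark VII.1). We instead pair the state with the adjoint state. The two new tools are a Lyapunov estimate for fractional powers of a Gram matrix, and an identity that pairs only components of equal complexity.

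Several ideas are borrowed. Balle and Mohri [7] split words into prefixes and suffixes and then apply matrix concentration. Our use of the matrix Khintchine inequality follows Rudelson [8]. Lemma IV.2 was suggested by bounds on entanglement growth [9], [10], and identity (9) resembles a paraproduct decomposition. The lower bounds use Bennett's idea of undoing a computation [11].

**Structure of the paper.** Sections II–IV give the setting and the assumptions. Section V states the results, Section VI proves the upper bound, and Section VII proves the lower bounds. The Lyapunov estimate is proved in the appendices.

## II. LPV systems

We consider systems of arbitrary finite order $n_{\rm x}$ with scalar output,
$$\Sigma:\quad \dot x=A(p(t))x+B(p(t))u,\qquad x(0)=0,\qquad y_\Sigma=C(p(t))x. \tag{1}$$
The signals $u(t)\in\mathbb R^{n_{\rm in}}$ and $p(t)\in[-1,1]^d$ are piecewise continuous, and $d\ge1$ is the number called $n_{\rm p}$ in [1]. The matrices are affine in $p$:
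$$A(p)=A_0+\tilde A(p),\qquad \tilde A(p)=\sum_{i=1}^dp_iA_i,$$
and likewise for $B$ and $C$. If $\Phi_p$ is the transition matrix of $\dot x=A(p(t))x$, then
$$y_\Sigma(u,p)(T)=\int_0^TC(p(T))\Phi_p(T,s)B(p(s))u(s)\,ds. \tag{2}$$
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm.

## III. Learning problem and generalization

Fix a horizon $T$, a family $\mathcal E$ of systems and a loss $\ell\ge0$. The sample $S=\{(u_j,p_j,y_j)\}_{j=1}^N$ is drawn i.i.d. from a distribution $\mathcal D$. The true and empirical risks are
$$\mathcal L(\Sigma)=\mathbb E\,\ell\big(y_\Sigma(u,p)(T),y(T)\big),\qquad \mathcal L_N^S(\Sigma)=\frac1N\sum_j\ell\big(y_\Sigma(u_j,p_j)(T),y_j(T)\big).$$
The *generalization gap* is $\sup_{\Sigma\in\mathcal E}(\mathcal L(\Sigma)-\mathcal L_N^S(\Sigma))$. As usual, such suprema are assumed measurable.

## IV. Technical preliminaries and assumptions

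Call $\mathcal E_H$ an *$H_2$ family with constant $c_H$* if it satisfies the model assumptions of [1]. That is, for some $\lambda\ge d$, each member has $\lambda$-weighted $H_2$ norm at most $c_H$ and admits $Q\succ0$ with
$$A_0^TQ+QA_0+\sum_{i=1}^dA_i^TQA_i+\sum_{i=0}^dC_i^TC_i\prec-\lambda Q. \tag{3}$$
We need one fact about these families [1, Lemma VI.2]. In a suitable Hilbert space,
$$y_\Sigma(u,p)(T)=\langle w_\Sigma,\varphi_{u,p}\rangle,\qquad \|w_\Sigma\|\le c_H,\qquad\|\varphi_{u,p}\|\le(d+1)\|u\|_{L^2}. \tag{4}$$

For $a>0$ and $\mu,g\ge0$, let $\mathcal Q(\mu,a,g)$ consist of the systems (1), of any order, that admit $Q\succ0$ such that for all $p\in[-1,1]^d$
$$A(p)^TQ+QA(p)\preceq-2\mu Q,\qquad \tilde A(p)^TQ\tilde A(p)\preceq a^2Q, \tag{5}$$
$$\sum_{i=0}^d\operatorname{tr}(B_i^TQB_i)\le g^2,\qquad\sum_{i=0}^dC_iQ^{-1}C_i^T\le1. \tag{6}$$
The matrix $Q$ may depend on the system. Passing to the coordinates $Q^{1/2}x$, we take $Q=I$ in all proofs. Put
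$$r=\mu/a,\qquad \rho(\theta)=\min\{d^{\theta/2},\ (25d)^{\theta/2}-1\}.$$

**Assumption IV.1.**

- **Stability.** $\mathcal E\subseteq\mathcal Q(\mu,a,g)\cup\mathcal E_H$, where $\mu>0$ and $\mathcal E_H$ is an $H_2$ family with constant $c_H$. If $\mathcal E_H$ is empty, set $c_H=0$.
- **Bounded signals.** Almost surely, $\|u\|_{L^2[0,T]}\le L_u$ and $|y(T)|\le c_y$.
- **Lipschitz loss.** The loss is $K_\ell$-Lipschitz in its first argument, and $\ell(y,y)=0$.

**Discussion on the assumptions.** The first inequality in (5) is quadratic stability with decay rate $\mu$. The remaining inequalities measure the size of the coefficients. Every quadratically stable system lies in some $\mathcal Q(\mu,a,g)$ with $\mu>0$. So does every compact set of such systems of a given order, because one $Q$ serves a whole neighbourhood.

Inequality (3) implies quadratic stability, but it gives no uniform lower bound on $r$. We include $\mathcal E_H$ so that our theorem contains that of [1]. The new work concerns $\mathcal Q(\mu,a,g)$.

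**Notation (stacked states).** Given scheduling signals $p_1,\dots,p_N$, stack $N$ state vectors into $X\in\mathbb R^N\otimes\mathbb R^{n_{\rm x}}$. Matrices of size $N\times N$ act on the first factor. System matrices act on the second, so the two kinds commute. With $P_i(t)=\operatorname{diag}(p_{1,i}(t),\dots,p_{N,i}(t))$, the free dynamics are
$$\dot X=\Big(A_0+\sum_{i=1}^dP_iA_i\Big)X. \tag{7}$$

**Lemma IV.2.** *Let $0<\theta<1$. There is $\gamma>0$, depending only on $a,d,\theta$, with the following property. Let the $N\times N$ matrix $\Lambda$ solve*
$$\dot\Lambda=\gamma\Big(\sum_{i=1}^dP_i\Lambda P_i-d\Lambda\Big),\qquad\Lambda(0)\succ0.$$
*Then $\Lambda(t)\succ0$ and its diagonal entries are nonincreasing. If (5) holds with $Q=I$ and $\mu=a\rho(\theta)$, then along every solution of (7) both*
$$\|\Lambda^{-\theta/2}X\|\qquad\text{and}\qquad e^{-2adt}\|\Lambda^{-1/2}X\|$$
*are nonincreasing.*

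The proof is in Appendix B. The matrix $\Lambda$ is essentially a Gram matrix of the Volterra features of [1]. It depends on the signals but not on the system.

## V. Main result

**Theorem V.1 (Main result).** *Let Assumption IV.1 hold. Let $0<\beta\le1/2$ and $\beta<\theta<1$, and suppose $\varepsilon:=\mu-a\rho(\theta)>0$. Put*
$$M=\frac{340\,g}{(\theta-\beta)^{3/2}\sqrt\varepsilon}\Big(1+\frac{ad}{\varepsilon}\Big),\qquad c=K_\ell\big((d+1)L_u(M+c_H)+c_y\big).$$
*Then, for all $T$, $N$ and $\delta\in(0,1)$,*
$$\mathbb P_{S\sim\mathcal D^N}\left(\forall\Sigma\in\mathcal E:\ \mathcal L(\Sigma)-\mathcal L_N^S(\Sigma)\le\frac{2c}{N^\beta}+c\sqrt{\frac{\log(1/\delta)}{2N}}\right)\ge1-\delta.$$

By continuity, a suitable $\theta$ exists whenever $\rho(\beta)<r$. This covers every $\beta\le1/2$ below $2\log(1+r)/\log(25d)$. It also covers $\beta=1/2$ when $r>d^{1/4}$.

**Theorem V.2 (Lower bounds).** *Let $\mu\ge0$ and $a,g,L_u,c_y>0$. Let $\mathcal E=\mathcal Q(\mu,a,g)$ and $\ell(y,y')=|y-y'|$. Let $\alpha$ be any of the numbers*
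$$\text{(a)}\ \frac{2\pi r}{\log2},\qquad\text{(b)}\ \frac{2\log(1+r)+(2+\log s)/s}{\log(d/(4s))},\qquad\text{(c)}\ \frac{2r}{v_s\log(d/(4s))}.$$
*Here $s<d/4$ is a positive integer, $s\ge3$ in (c), and $v_s=\frac{s}{2\pi}\sin\frac{2\pi}s$. There are $c_0,c_1>0$ such that the following hold for all $N$ and all $T\ge c_1\log(2N)$, with distributions that obey the signal bounds.*

1. *For some distribution, the gap is almost surely at least $c_0N^{-\alpha}$.*
2. *Every learning algorithm has expected true risk at least $c_0N^{-\alpha}$ on some distribution whose labels are generated, without noise, by a member of $\mathcal E$.*

For $\mu>0$, let $\beta_*$ be the supremum of the $\beta\le1/2$ for which this class and loss admit a PAC bound $C_\delta N^{-\beta}$, uniformly in $T$ and $\mathcal D$.

**Corollary V.3.**

1. *As $d\to\infty$, uniformly in $r>0$, we have $\beta_*=(1+o(1))\min\{\frac12,\frac{2\log(1+r)}{\log d}\}$.*
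2. *For all $d$ and $r$, the exponent $\beta_*$ is within an absolute factor of $\min\{1,\frac{\log(1+r)}{\log(2d)}\}$.*
3. *The rate $N^{-1/2}$ holds if $r>d^{1/4}$, whereas $\beta_*<1/2$ if $1+r\le d^{1/4}/4$.*

*Proof.* The lower estimates on $\beta_*$ and the rate $N^{-1/2}$ follow from Theorem V.1. For the upper estimate in part 1, take $s=\lceil\log d\rceil$. Use (b) if $r\ge s^{-1/2}$, and (c) otherwise. In both cases $\alpha=(1+o(1))\,2\log(1+r)/\log d$. Part 2 follows from part 1 for large $d$, and from (a) for bounded $d$. For part 3, use (b) with $s=1$ and note that $e/4<1/\sqrt2$. ∎

**Comparison with [1].** Taking $g=0$, with $\mu$ large, recovers [1, Theorem V.1] with smaller constants.

In the other direction, $\mathcal Q(\mu,a,g)$ contains systems with $A_0=-\mu I_2$ and $A_1=\begin{pmatrix}0&-a\\a&0\end{pmatrix}$. For these, the trace of (3) gives $2\mu>d+a^2$. Hence (3) requires $r>\sqrt d$ in every unit of time.

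For example, let $d=16$ and $a=1$. Then (3) requires $\mu>8.5$, or $\mu>4$ after rescaling time. Theorem V.1 gives the rate $N^{-1/2}$ for $\mu>2$, and a polynomial rate for every $\mu>0$.

**Discussion on the bound.** The constants do not depend on $T$, $n_{\rm x}$ or $\|A_0\|$. Some control of $a$ is necessary, since $\beta_*\to0$ as $a\to\infty$. At $\mu=0$, Theorem V.2(a) shows that the gap does not tend to zero uniformly in $T$. For these classes, this confirms the conjecture in [1] that time-independent bounds need stability.

## VI. Proof of Theorem V.1

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and write $\mathcal Q=\mathcal Q(\mu,a,g)$. We use the matrix Khintchine inequality [12, Section 7]: for symmetric matrices $H_j$ and integers $k\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_j\sigma_jH_j\Big)^{2k}\le(2k)^k\operatorname{tr}\Big(\sum_jH_j^2\Big)^k.$$

**Step 1: Bounding the complexity of impulse responses.**

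**Lemma VI.1.** *Fix $t>0$, scheduling signals $p_j$ on $[0,t]$, vectors $v_j$ with $\|v_j\|\le1$, and weights $\nu_j\ge1/(2N)$ with $\sum_j\nu_j=1$. Put*
$$J=\sum_j\sigma_j\sqrt{\nu_j}\,C(p_j(t))\Phi_{p_j}(t,0)B(p_j(0))v_j.$$
*Then*
$$\mathbb E\sup_{\Sigma\in\mathcal Q}|J|\le\frac{160(d+1)g}{(\theta-\beta)^{3/2}}\,(2+3adt)\,e^{-\varepsilon t}\,N^{1/2-\beta}.$$

*Proof.* Replacing $A_0$ by $A_0+\varepsilon I$ multiplies $J$ by $e^{\varepsilon t}$. We may therefore assume (5) with $\mu=a\rho(\theta)$ and prove the bound without the factor $e^{-\varepsilon t}$.

*States and adjoint states.* Divide $[0,t]$ into $L=\lceil3adt\rceil$ equal intervals. Let $\Phi_0,\dots,\Phi_{L-1}$ be the transition matrices of (7) over these intervals. They are block diagonal contractions. Define
$$X_0=\big(\sqrt{\nu_j}B(p_j(0))v_j\big)_j,\qquad X_{l+1}=\Phi_lX_l,$$
$$Y_L=\big(\sqrt{\nu_j}C(p_j(t))^T\big)_j,\qquad Y_l=\Phi_l^TY_{l+1}.$$
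Let $D=\operatorname{diag}(\sigma_j/\sqrt{\nu_j})$ and $[Y,X]=Y^TDX$. Since $D$ commutes with each $\Phi_l$, we have $J=[Y_l,X_l]$ for every $l$.

Let $U$ have rows $\sqrt{\nu_j/(d+1)}\,((1,p_j(0))\otimes v_j)^T$, and set
$$\Lambda_0=\tfrac12(UU^T+\operatorname{diag}\nu).$$
Viewed as an $N\times n_{\rm x}$ matrix, $X_0=\sqrt{d+1}\,U[B_0\cdots B_d]^T$. Since $\|\Lambda_0^{-1/2}U\|\le\sqrt2$, condition (6) gives
$$\|\Lambda_0^{-1/2}X_0\|\le b:=g\sqrt{2(d+1)}.$$

Evolve $\Lambda_0$ as in Lemma IV.2, and let $\Lambda_l$ be its value at the $l$th grid point. Then $(\Lambda_l)_{jj}\le\nu_j$, so $\Lambda_l\preceq I$. The lemma and the inequality $e^{2/3}<2$ give
$$\|\Lambda_l^{-\theta/2}X_l\|\le b,\qquad\|\Lambda_{l+1}^{-1/2}\Phi_lZ\|\le2\|\Lambda_l^{-1/2}Z\|\quad\text{for all }Z. \tag{8}$$

The transposed matrices also satisfy (5) with $Q=I$. The same construction in reversed time therefore gives matrices $\Lambda'_l$ with the corresponding estimates for $Y_l$, where $b'=\sqrt{2(d+1)}$ replaces $b$. Neither $\Lambda_l$ nor $\Lambda_l'$ depends on $\Sigma$ or $\sigma$.

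*An identity.* For $k\ge0$, let $X_l^k$ be the projection of $X_l$ onto the eigenspaces of $\Lambda_l$ with eigenvalues greater than $4^{-k}$. Thus $X_l^0=0$, and $X_l^k=X_l$ for large $k$. Define $Y_l^k$ from $\Lambda'_l$ in the same way. Put
$$\hat X_0^k=X_0,\qquad\hat X_{l+1}^k=\Phi_lX_l^k,\qquad\hat Y_L^k=Y_L,\qquad\hat Y_l^k=\Phi_l^TY_{l+1}^k.$$
We claim that
$$J=\sum_{l=0}^L\sum_{k\ge1}\Big([Y_l^k-Y_l^{k-1},\,\hat X_l^k-X_l^k]+[\hat Y_l^{k-1}-Y_l^{k-1},\,X_l^k-X_l^{k-1}]\Big). \tag{9}$$
To see this, use
$$[Y^k-Y^{k-1},X^k]+[Y^{k-1},X^k-X^{k-1}]=[Y^k,X^k]-[Y^{k-1},X^{k-1}]$$
and sum over $k$.

- For each $l$, the terms without hats sum to $-J$.
- For each $l<L$, the terms containing $\hat X_{l+1}$ or $\hat Y_l$ sum to $[Y_{l+1},\Phi_lX_l]=J$.
- The terms containing $\hat X_0$ sum to $J$, and so do those containing $\hat Y_L$.

The total is $-(L+1)J+LJ+2J=J$, as claimed.

*Size of the terms.* The first inequality in (8) implies
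$$\|X_l-X_l^k\|\le2^{-k\theta}b,\qquad\|\Lambda_l^{-1/2}X_l^k\|\le2^{k(1-\theta)}b.$$
Fix $l$ and $k\ge1$. Let $F=(I+4^{-k}\Lambda_l^{-1})^{-1/2}$, so that
$$\|F^{-1}Z\|^2=\|Z\|^2+4^{-k}\|\Lambda_l^{-1/2}Z\|^2.$$
The preceding bounds give $\|F^{-1}(X_l^k-X_l^{k-1})\|\le\sqrt5\cdot2^{-k\theta}b$.

Next let $Z=\hat X_l^{k'}-X_l^{k'}$, where $k'\in\{k-1,k\}$. For $l\ge1$,
$$Z=(X_l-X_l^{k'})-\Phi_{l-1}(X_{l-1}-X_{l-1}^{k'}),$$
so $\|Z\|\le4\cdot2^{-k\theta}b$. The second inequality in (8), applied to $X_{l-1}^{k'}$, gives $\|\Lambda_l^{-1/2}Z\|\le3\cdot2^{k(1-\theta)}b$. Both bounds also hold for $l=0$, because then $Z=X_0-X_0^{k'}$ and $\|\Lambda_0^{-1/2}Z\|\le b$. Hence $\|F^{-1}Z\|\le5\cdot2^{-k\theta}b$.

The same estimates hold for $Y$, with $b'$ and with the matrix $F'$ built from $\Lambda'_l$. Write $\zeta_{l,k}=\|F'DF\|$, which does not depend on $\Sigma$. By (9),
$$\sup_\Sigma|J|\le10\sqrt5\,bb'\sum_{l=0}^L\sum_{k\ge1}4^{-k\theta}\zeta_{l,k}. \tag{10}$$

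*The random matrices.* Let $z_j\in\mathbb R^{2N}$ be the $j$th column of $F$ stacked on the $j$th column of $F'$. We have $F^2\preceq I$ and $F^2\preceq4^k\Lambda_l$, and likewise for $F'$. Therefore
$$\sum_jz_jz_j^T\preceq2I,\qquad\|z_j\|^2\le2\cdot4^k\nu_j.$$
The matrix $F'DF$ is a block of $\sum_j\sigma_jH_j$, where $H_j=\nu_j^{-1/2}z_jz_j^T$. The matrix $V=\sum_jH_j^2$ satisfies $\|V\|\le4^{k+1}$ and $\operatorname{tr}V\le4^{2k+1}$. Thus $\operatorname{tr}V^k\le4^{k^2+2k}$, and Khintchine's inequality gives $\mathbb E\zeta_{l,k}\le\sqrt{2k}\,2^{k+2}$.

We also have $\zeta_{l,k}\le\|D\|\le\sqrt{2N}$. Hence
$$\mathbb E\zeta_{l,k}\le4\sqrt{2k}\,\min\{2^k,\sqrt N\}\le4\sqrt{2k}\;4^{k\beta}N^{1/2-\beta}.$$
By Cauchy–Schwarz, $\sum_{k\ge1}\sqrt k\,e^{-kx}\le x^{-3/2}$ for $x>0$. Use this in (10) with $x=(\theta-\beta)\log4$. The lemma follows, since $L+1\le2+3adt$ and $80\sqrt{10}\,(\log4)^{-3/2}<160$. ∎

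**Step 2: Bounding the Rademacher complexity.** Fix the sample and let $\bar u(s)^2=\frac1N\sum_j\|u_j(s)\|^2$. Then $\|\bar u\|_{L^2}\le L_u$. Where $\bar u(s)>0$, put
$$\nu_j=\frac{\|u_j(s)\|^2+\bar u(s)^2}{2N\bar u(s)^2},\qquad v_j=\frac{u_j(s)}{\bar u(s)\sqrt{2N\nu_j}}.$$
These satisfy the hypotheses of Lemma VI.1 on $[s,T]$. Denote the corresponding sum by $J_s$, and set $J_s=0$ where $\bar u(s)=0$. By (2),
$$\frac1N\sum_j\sigma_jy_\Sigma(u_j,p_j)(T)=\sqrt{2/N}\int_0^T\bar u(s)J_s\,ds.$$

Move the supremum and the expectation inside the integral. No measurability issue arises, since there are finitely many sign vectors and it suffices to treat finite subfamilies. Now apply Lemma VI.1, Cauchy–Schwarz and
$$\|(2+3adt)e^{-\varepsilon t}\|_{L^2(0,\infty)}\le\tfrac32\,\varepsilon^{-1/2}(1+ad/\varepsilon).$$
Since $\frac32\cdot160\sqrt2<340$, we obtain
$$\mathbb E\sup_{\Sigma\in\mathcal Q}\Big|\frac1N\sum_j\sigma_jy_\Sigma(u_j,p_j)(T)\Big|\le\frac{(d+1)L_uM}{N^\beta}.$$
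By (4), the same quantity for $\mathcal E_H$ is at most $(d+1)L_uc_H/\sqrt N$. Add the two bounds and apply the contraction lemma [13, Lemma 5.7]. The empirical Rademacher complexity $R_S$ of the loss class is then at most $cN^{-\beta}$.

**Step 3: Bounding the loss.** On $\mathcal Q$, formulas (2), (5) and (6) give
$$|y_\Sigma(u,p)(T)|\le(d+1)gL_u/\sqrt{2\mu}\le(d+1)L_uM.$$
Together with (4), this shows that all losses lie in $[0,c]$. For such a class, with probability at least $1-\delta$, the gap is at most $2\mathbb ER_S+c\sqrt{\log(1/\delta)/(2N)}$ [13, Theorem 3.3]. This proves Theorem V.1. ∎

## VII. Examples: proof of Theorem V.2

**Reduction to sign patterns.** We construct a set $\mathcal W$ of at least $2N$ scheduling signals on an interval $[0,t_1]$, with $t_1=O(\log(2N))$. For every $\tau:\mathcal W\to\{\pm1\}$, we construct matrices that satisfy (5) with $Q=I$ and have $\|A_0\|\le\mu+a$. We also construct unit vectors $x_{\rm in},x_{\rm out}$ such that
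$$x_{\rm out}^T\Phi_w(t_1,0)x_{\rm in}=\eta\,\tau(w)\qquad\text{for all }w\in\mathcal W. \tag{11}$$
Here $\eta$ is independent of $\tau$ and is at least a constant times $N^{-\alpha}$.

To see that this suffices, put $t_0=1/(2(\mu+a))$ and $M_0=t_0^{-1}\int_0^{t_0}e^{A_0t}dt$. Then $\|M_0-I\|\le\sqrt e-1<2/3$, so $\|M_0^{-1}\|\le3$. Using one input channel, take
$$B_0=\tfrac g3M_0^{-1}x_{\rm in},\qquad C_0=x_{\rm out}^T,\qquad B_i=0,\quad C_i=0\quad(i\ge1).$$
These satisfy (6). Keep the system at rest until time $T-t_0-t_1$. Apply $u=L_u/\sqrt{t_0}$ and $p=0$ for a time $t_0$, and then apply $u=0$ and $p=w$. The final output is $\eta'\tau(w)$, where $\eta'=gL_u\sqrt{t_0}\,\eta/3$. Shrinking $B_0$ by a constant factor ensures $\eta'\le c_y$.

Draw $w$ uniformly from $\mathcal W$. For part 1, let every label be $\eta'$, and let $\tau=1$ exactly on the sampled signals. This system has empirical risk zero and true risk at least $\eta'$.

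For part 2, use the labels $\eta'\tau(w)$ with $\tau$ uniformly random. At an unsampled signal, every prediction has expected error at least $\eta'$. Hence some $\tau$ gives expected risk at least $\eta'/2$.

**Construction (a).** Take an orthonormal basis consisting of vectors $e_v$ for $|v|\le K$ and $f_v$ for $|v|<K$, indexed by words over $\{+,-\}$. For $|w|=K$, put $f_w=\tau(w)e_w$. For each sign $i$, prescribe
$$R_ie_v=e_{vi},\qquad R_if_{vi}=f_v\qquad(|v|<K).$$
This is an isometry on a proper subspace, so it extends to a rotation. Write $R_i=e^{Z_i}$, with $Z_i$ skew-symmetric and $\|Z_i\|\le\pi$. Set
$$A(p)=-\mu I+\frac a{2\pi}\big((1+p_1)Z_++(1-p_1)Z_-\big).$$
For a word $w$ of length $K$, let the coordinate $p_1$ run through $w_1,\dots,w_K,w_K,\dots,w_1$, holding each value for a time $\pi/a$. This sends $e_\emptyset$ to $e^{-2\pi rK}\tau(w)f_\emptyset$. Taking $K=\lceil\log_2(2N)\rceil$ proves (a).

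**Common setup for (b) and (c).** Choose a power of two $m$ with $d/(4s)<m\le d/(2s)$. A Hadamard matrix gives an orthonormal basis $h_1,\dots,h_m\in\{\pm m^{-1/2}\}^m$. Group $2sm$ of the scheduling variables into blocks $p^{(l)}\in[-1,1]^m$, with $l$ read modulo $2s$.

Let $K$ be the least multiple of $s$ with $m^{K-s}\ge2N$. Then $K>s$ and $m^K=O(N)$, so it suffices to obtain $\eta\ge m^{-\alpha K}$. Index $\mathcal W$ by the words in $\{1,\dots,m\}^K$ whose first $s$ letters equal $1$.

The state space is the orthogonal sum of the levels
$$V_l=(\mathbb R^m)^{\otimes\min\{l,2K-l\}},\qquad0\le l\le2K.$$
Let $\Omega$ act on $V_K$ by multiplying $h_{w_1}\otimes\dots\otimes h_{w_K}$ by $\tau(w)$, with $\tau=1$ outside $\mathcal W$. Define $E_l(v):V_l\to V_{l+1}$ by
$$E_l(v)x=x\otimes v\ \ (l<K),\qquad E_K(v)=E_{K-1}(v)^T\Omega,\qquad E_l(v)=E_{2K-1-l}(v)^T\ \ (l>K).$$
The operator $E(p)=\sum_lE_l(p^{(l)}/\sqrt m)$ is linear in $p$ and has norm at most $1$.

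Given $w$, let $q_0,\dots,q_{2K-1}$ be the sequence $h_{w_1},\dots,h_{w_K},h_{w_K},\dots,h_{w_1}$. Put $e_0=1\in V_0$ and $e_{l+1}=E_l(q_l)e_l$. These are unit vectors, and $E_l(q_l)^Te_{l+1}=e_l$. For $l\le s$, the vectors $e_l$ and $\tau(w)e_{2K-l}$ do not depend on $w$.

**Construction (b).** Let $A(p)=-(\mu+a)I+aE(p)$. Use $2K/s$ time slots of length $s/(\mu+a)$. In slot $i=0,1,\dots$, set $p^{(l)}=\sqrt m\,q_l$ for $is\le l<(i+1)s$, and set the other $s$ blocks to zero.

In each slot $E(p)^{s+1}=0$. To pass from level $0$ to level $2K$, the state must therefore rise exactly $s$ levels in every slot. Expanding the matrix exponentials gives (11), with $x_{\rm in}=e_0$, $x_{\rm out}=\tau(w)e_{2K}$ and
$$\eta=\Big(\frac{e^{-s}s^s}{s!\,(1+r)^s}\Big)^{2K/s}.$$
Since $s!\le e\sqrt s\,s^se^{-s}$, we have $\eta\ge m^{-\alpha K}$.

**Construction (c).** Let $A(p)=-\mu I+\frac a2(E(p)-E(p)^T)$. We move a finitely supported wave through the levels. The functions
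$$f_l(t)=\sin^2\big(\pi(l-av_st)/s\big)$$
are $s$-periodic in $l$ and satisfy $\dot f_l=\frac a2(f_{l-1}-f_{l+1})$.

Let $n=\lceil av_st\rceil$. When $av_st$ is not an integer, put
$$\kappa_l=1-\frac{f_{n-1}f_n}{f_lf_{l+1}},\qquad n-1\le l\le n+s-1.$$
The first and last values are zero. The others lie in $[0,1]$, because $f_l\ge f_n$ and $f_{l+1}\ge f_{n-1}$ for $n\le l\le n+s-2$. Set $p^{(l)}=\kappa_l\sqrt m\,q_l$ in these $s+1$ distinct blocks, and set the remaining blocks to zero. This signal is piecewise continuous.

For $n\le l\le n+s-1$, we have $\kappa_{l-1}f_{l-1}-\kappa_lf_{l+1}=f_{l-1}-f_{l+1}$. Hence
$$x(t)=e^{-\mu t}\sum_{l=n}^{n+s-1}f_l(t)e_l$$
solves $\dot x=A(p(t))x$. It is continuous when $n$ jumps, since the entering and leaving coefficients then vanish.

At time $t_1=(2K-s)/(av_s)$, the profile has moved by $2K-s$ levels. Both $x(0)$ and $\tau(w)x(t_1)$ are independent of $w$. Normalizing them gives (11) with $\eta=e^{-\mu t_1}\ge e^{-2Kr/v_s}\ge m^{-\alpha K}$. ∎

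**Remark VII.1.** If $1+r<\sqrt d/(2e)$ and $g>0$, then $\mathcal Q(\mu,a,g)$ has no representation $\langle w_\Sigma,\varphi_{u,p}\rangle$ with norms bounded uniformly in $T$.

To see this, modify construction (b) with $s=1$. Use one-dimensional levels $0,\dots,K$, and let each transition multiply by one chosen entry of its block. Vary the chosen entries and the word over $\{1,\dots,m\}^K$. The outputs form a Hadamard matrix of order $n=m^K$, multiplied by a constant times $(e(1+r))^{-K}$. A Hadamard matrix has nuclear norm $n^{3/2}$, while a matrix of inner products has nuclear norm at most $n\sup\|w_\Sigma\|\sup\|\varphi_{u,p}\|$. The product of the two suprema is therefore at least a constant times $(\sqrt m/(e(1+r)))^K$, which is unbounded in $K$.

## VIII. Conclusion

Quadratic stability yields PAC bounds for LPV systems that are independent of horizon and order. The optimal exponent is governed by $\log(1+r)/\log d$, and the rate $N^{-1/2}$ sets in when $r$ is of order $d^{1/4}$. For fixed $d$, we have determined the exponent only up to an absolute factor, and its exact value remains open. The numerical constant in Theorem V.1 has not been optimized.

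## Appendix A: An inequality on a strip

For $0<\theta<1$, let
$$\chi(y)=\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)}.$$
This is the Poisson kernel of the strip $0<\operatorname{Re}z<1$, at the point $\theta$, on the line $\operatorname{Re}z=1$. In particular,
$$\int_{\mathbb R}\chi(y)e^{\mathrm ivy}dy=\frac{\sinh\theta v}{\sinh v},\qquad\int_{\mathbb R}\chi=\theta. \tag{12}$$
The first estimate below is Hirschman's form of the three-lines theorem. The second adapts M. Riesz's interpolation proof of Bernstein's inequality.

**Lemma A.1.** *Let $G$ be entire, real on $\mathbb R$ and bounded on $|\operatorname{Re}z|\le1$. Suppose that, for some $\kappa,m\ge0$ and all real $y$,*
$$|G(\mathrm iy)|\le a,\qquad|\operatorname{Re}G(\mathrm iy)|\le\kappa,\qquad\int\chi(y)|G(\pm(1+\mathrm iy))|^2dy\le\theta a^2m^2.$$
*Then $G(\theta)\le am^\theta$. Moreover, for every $\omega>0$,*
$$G(\theta)\le\kappa+a(e^{\omega\theta}-1)+a\theta\cosh(\omega\theta)\Big(\frac{2m}{\sinh\omega}-\tanh\omega\Big). \tag{13}$$

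*Proof.* Subharmonicity and Jensen's inequality give
$$\log|G(\theta)|\le(1-\theta)\log a+\int\chi(y)\log|G(1+\mathrm iy)|\,dy\le\log(am^\theta).$$

For (13), let $H$ be the odd or the even part of $G$.

- In the odd case, put $\phi(z)=\cosh\omega z$, $\psi(z)=\sinh\omega z$ and $h=a$.
- In the even case, put $\phi(z)=\sinh\omega z$, $\psi(z)=\cosh\omega z$ and $h=\min\{a,\kappa\}$.

In both cases $|H(\mathrm iy)|\le h$ and $H/\phi$ is odd. The zeros $z_n$ of $\phi$ lie on the imaginary axis, and $|\psi(z_n)|=1$.

Consider
$$\mathcal K(z)=\frac{\pi\sin\pi\theta}{2(\cos\pi\theta-\cos\pi z)}.$$
Its only poles in $|\operatorname{Re}z|\le1$ are $\pm\theta$, with residues $\pm1/2$. It is negative on the imaginary axis and equals $\pi\chi(y)$ at $\pm1+\mathrm iy$.

Integrate $\mathcal KH/\phi$ around tall rectangles with vertical sides on $\operatorname{Re}z=\pm1$. Place the horizontal sides midway between zeros of $\phi$, where $|\phi|\ge1$. Their contribution tends to zero, and we obtain
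$$\frac{H(\theta)}{\phi(\theta)}=\sum_nb_n\frac{H(z_n)}{\psi(z_n)}+\int\chi(y)\frac{H(1+\mathrm iy)}{\phi(1+\mathrm iy)}dy,\qquad b_n=-\frac{\mathcal K(z_n)}\omega>0.$$
This formula also holds with $\psi$ in place of $H$. Since
$$\operatorname{Re}\frac{\psi(1+\mathrm iy)}{\phi(1+\mathrm iy)}=\frac{\sinh2\omega}{\cosh2\omega\pm\cos2\omega y}\ge\tanh\omega,$$
it follows that $\sum_nb_n\le\psi(\theta)/\phi(\theta)-\theta\tanh\omega$.

We also have $|\phi(1+\mathrm iy)|\ge\sinh\omega$, and Cauchy–Schwarz gives $\int\chi(y)|H(1+\mathrm iy)|\,dy\le\theta am$. Hence
$$|H(\theta)|\le h\psi(\theta)+\theta\phi(\theta)\Big(\frac{am}{\sinh\omega}-h\tanh\omega\Big).$$
In the even case, drop the negative term and use $\phi(\theta)\le\cosh\omega\theta$ and $h\cosh\omega\theta\le\kappa+a(\cosh\omega\theta-1)$. Adding the odd and even estimates gives (13). ∎

## Appendix B: Proof of Lemma IV.2

Picard iteration gives $e^{\gamma dt}\Lambda(t)\succeq\Lambda(0)\succ0$. Moreover, $\dot\Lambda_{jj}=\gamma(\|p_j\|^2-d)\Lambda_{jj}\le0$.

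Averaging $\tilde A(p)^T\tilde A(p)$ and $\tilde A(p)\tilde A(p)^T$ over $p\in\{\pm1\}^d$ gives
$$\sum_{i=1}^dA_i^TA_i\preceq a^2I,\qquad\sum_{i=1}^dA_iA_i^T\preceq a^2I. \tag{14}$$

**The derivative.** In an eigenbasis of $\Lambda$, the derivative of $\Lambda^{-\theta}$ is the entrywise product of $\dot\Lambda$ with the divided differences
$$\frac{\lambda_k^{-\theta}-\lambda_l^{-\theta}}{\lambda_k-\lambda_l}=-(\lambda_k\lambda_l)^{-(1+\theta)/2}\,\frac{\sinh\theta v}{\sinh v},\qquad e^{2v}=\lambda_k/\lambda_l.$$
By (12), for almost every time,
$$\frac{\mathrm d}{\mathrm dt}\Lambda^{-\theta}=-\int\chi(y)\,\Lambda^{-(1+\theta-\mathrm iy)/2}\,\dot\Lambda\,\Lambda^{-(1+\theta+\mathrm iy)/2}\,dy.$$
Fix such a time and put $\xi=\Lambda^{-\theta/2}X$. By scaling, assume that $\|\xi\|=1$ at this time. Define
$$G(z)=\sum_{i=1}^d\xi^T\Lambda^{-z/2}P_i\Lambda^{z/2}A_i\xi,\qquad q(y)=\sum_{i=1}^d\|\Lambda^{1/2}P_i\Lambda^{-(1+\mathrm iy)/2}\xi\|^2.$$
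Put $m=(\theta^{-1}\int\chi q)^{1/2}$ and $\kappa=-\mu-\xi^TA_0\xi$. Then
$$\frac12\frac{\mathrm d}{\mathrm dt}\|\xi\|^2=-\mu-\kappa+G(\theta)+\frac{\gamma\theta}2(d-m^2). \tag{15}$$

**The hypotheses of Lemma A.1.** The function $G$ is a finite exponential sum with real coefficients and real exponents. For the unit vector $\eta=\Lambda^{\mathrm iy/2}\xi$,
$$G(\mathrm iy)=\eta^*\Big(\sum_iP_iA_i\Big)\eta,\qquad\eta^*A_0\eta=\xi^TA_0\xi.$$
The operator $\sum_iP_iA_i$ is block diagonal with blocks $\tilde A(p_j)$, so $|G(\mathrm iy)|\le a$. Applying the first inequality in (5) at both $p_j$ and $-p_j$ gives $|\operatorname{Re}G(\mathrm iy)|\le\kappa$. In particular, $\kappa\ge0$.

For $z=1+\mathrm iy$, let $\eta_i=\Lambda^{z/2}P_i\Lambda^{-z/2}\xi$. Then
$$\sum_i\|\eta_i\|^2=q(y),\qquad G(z)=\sum_i\eta_i^TA_i\xi,\qquad G(-z)=\sum_i\xi^TA_i\eta_i.$$
By Cauchy–Schwarz and (14), $|G(\pm z)|^2\le a^2q(y)$. Thus Lemma A.1 applies.

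**The choice of $\gamma$.** If $\rho(\theta)=d^{\theta/2}$, take $\gamma=ad^{\theta/2-1}$. Concavity of $x\mapsto x^{\theta/2}$ gives
$$G(\theta)\le am^\theta\le\mu+\frac{\gamma\theta}2(m^2-d),$$
so (15) is nonpositive.

Otherwise $\mu=a(e^{\omega\theta}-1)$, where $e^\omega=5\sqrt d$. Take
$$\gamma=\frac{2a\cosh\omega\theta}{\sqrt d\,\sinh\omega}.$$
By (13) and the inequality $d-m^2\le2\sqrt d(\sqrt d-m)$, expression (15) is at most
$$a\theta\cosh(\omega\theta)\Big(\frac{2\sqrt d}{\sinh\omega}-\tanh\omega\Big).$$
This is negative, because $2.4\sqrt d\le\sinh\omega\le2.5\sqrt d$ and $\tanh\omega\ge12/13$. Hence $\|\Lambda^{-\theta/2}X\|$ is nonincreasing.

**The second estimate.** In both cases, $0.8\,a/d\le\gamma\le2.2\,a$. Now put $\xi=\Lambda^{-1/2}X$, normalize it as before, and define $G$ and $q$ from this vector. The derivative of $\Lambda^{-1}$ is $-\Lambda^{-1}\dot\Lambda\Lambda^{-1}$. Since $\xi^TA_0\xi\le0$ and $G(1)\le a\sqrt{q(0)}$,
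$$\frac12\frac{\mathrm d}{\mathrm dt}\|\xi\|^2=\xi^TA_0\xi+G(1)+\frac\gamma2\big(d-q(0)\big)\le\frac{a^2}{2\gamma}+\frac{\gamma d}2\le2ad.$$
Hence $e^{-2adt}\|\Lambda^{-1/2}X\|$ is nonincreasing. ∎
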